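# A multivariate Samuels inequality and games with joint chance constraints under block independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case probability that a system of linear constraints holds when its coefficients are nonnegative, have known means, and fall into independent blocks. Our main result is a multivariate Samuels inequality. Let $Y_1,\dots,Y_n$ be independent nonnegative random vectors with $\mathbb E\|Y_j\|_1=a_j\le a$, and let every coordinate of their sum have mean at most $\lambda\le1/4$. If $\sqrt a+\sqrt\lambda\le1$, then all coordinates of the sum are below one with probability at least $\prod_j(1-a_j)$. The bound holds in every dimension and is attained for every admissible choice of means. If $\sqrt a+\sqrt\lambda>1$, the probability can be zero. From Ling's proof of the scalar Samuels conjecture we also deduce that the product is the worst-case value whenever it is at least $1/2$. In both regimes the distributionally robust joint chance constraint has an exact convex reformulation, for any block structure. Games with such constraints, nonempty feasible sets and continuous concave payoffs then have a Nash equilibrium. Without the load condition, existence can fail at every confidence level below $1/2$.

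**Keywords** Chance-constrained game · Nash equilibrium · Distributionally robust optimization · Nonnegative support · Samuels' inequality

## 1 Introduction

Markov's inequality gives the exact worst-case tail of a nonnegative random variable with known mean. Samuels [16] conjectured the corresponding bound for a sum of independent variables in 1966. Feige's closely related conjecture was settled in 2026 [5, 13], building on [19]. Ling [9] then proved Samuels' conjecture in full, and Han and Nie [6] refined it. In the language of optimization, these results evaluate a single distributionally robust chance constraint.

Joint chance constraints are less well understood. Hanasusanto et al. [7] found exact conic reformulations for certain uncertainty sets described by mean, support and dispersion. Those sets are convex and impose no independence. Independence makes the uncertainty set nonconvex, and it is usually handled through conservative approximations [12].

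Peng et al. [14] studied games in which the rows of each player's constraint matrix are independent. One of their uncertainty sets prescribes only the means and a nonnegative support. Since the rows are independent, the worst-case probability factors over the constraints. They proved that a Nash equilibrium exists when the payoffs are concave and non-increasing and the strategy sets remain convex in logarithmic coordinates. The factorization is lost once a single source of randomness affects several constraints. This happens, for example, when independent activities draw on common resources.

In this paper the entries of the matrix are partitioned into independent blocks in an arbitrary way. The blocks may be rows, columns or single entries, and dependence within a block is unrestricted. We measure each entry's expected contribution as a fraction of the right-hand side of its row. The *load* of a row or of a block is the sum of these fractions. We prove the following.

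- Suppose that row loads are at most $\lambda\le1/4$ and that the block loads $a_j$ are at most $(1-\sqrt\lambda)^2$. Then the worst-case probability is exactly $\prod_j(1-a_j)$ (Theorems 1 and 3). The total load may be arbitrarily large, in which case the union bound and the scalar inequality applied to the total give nothing.
- The bound $(1-\sqrt\lambda)^2$ is optimal, and beyond it the probability can be zero (Theorem 2). In particular, the formula holds when all loads are at most $1/4$, and $1/4$ cannot be increased.
- The formula also holds whenever its value is at least $1/2$ (Theorem 3). This part is a short deduction from [9].
- In both regimes the feasible strategy sets are convex, and equilibria exist without monotone payoffs (Theorem 4). The level $1/2$ is optimal for this conclusion (Proposition 1).

Table 1 places these results among the earlier ones.

**Table 1** Exact worst-case probabilities under known means and nonnegative support

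| Source | Constraints | Independent blocks | Range |
|---|---|---|---|
| Markov | one | a single block | unrestricted |
| [14] | any number | rows | unrestricted |
| [9] | one | entries | unrestricted |
| This paper | any number | any partition | light loads, or probability at least $1/2$ |

The closest multivariate result known to us is the theorem of Marcus, Spielman and Srivastava [10], extended to matrices of higher rank by Cohen and by Brändén (see [2]). For finitely supported diagonal matrices, it shows that the constraints hold with *positive* probability when $\sqrt a+\sqrt\lambda\le1$, where $a$ bounds the block loads. Theorem 1 determines the least value of this probability for diagonal matrices and $\lambda\le1/4$.

The proof of Theorem 1 uses neither [9] nor [10]. Its first step is an induction on ratios of partition functions, in the manner of Heilmann and Lieb [8] and of the Lovász local lemma [4, 17]. That step gives a bound which is not sharp. To obtain the exact value, we interpolate between the given laws and the claimed product and balance gains against losses in each row. The example in Theorem 2 adapts the tree constructions that show the local lemma to be tight [17, 18].

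Section 2 defines the game. Section 3 proves the inequality, the reformulation and the existence theorem. Section 4 treats Cournot competition, and Section 5 concludes.

## 2 The model

Let $A$ be a $K\times m$ random matrix and let $b\in\mathbb R^K_{++}$. Fix a nonnegative matrix $\mu$ and a partition $B_1,\dots,B_n$ of the index pairs $(k,l)$. The uncertainty set $\mathcal D$ consists of all laws of $A$ such that

- $A\ge0$ almost surely and $\mathbb EA=\mu$;
- the random vectors $(A_{kl})_{(k,l)\in B_j}$, $j=1,\dots,n$, are independent.

For $x\in\mathbb R^m_+$, the worst-case probability is
$$W(x)=\inf_{\mathcal D}\mathbb P\{Ax\le b\}.$$
The row loads, the block loads and the candidate value of $W$ are
$$r_k(x)=\sum_l\frac{\mu_{kl}x_l}{b_k},\qquad a_j(x)=\sum_{(k,l)\in B_j}\frac{\mu_{kl}x_l}{b_k},\qquad \Pi(x)=\prod_{j=1}^n\bigl(1-a_j(x)\bigr)_+,$$
where $u_+=\max\{u,0\}$. We call $x$ *lightly loaded* if
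$$\max_kr_k(x)\le\tfrac14\qquad\text{and}\qquad\sqrt{\max_kr_k(x)}+\sqrt{\max_ja_j(x)}\le1.\tag{1}$$

The game has a finite set $I$ of players. Player $i$ has a convex compact strategy set $X^i\subset\mathbb R^{m_i}_+$, a payoff $u_i$ on $\prod_{i\in I}X^i$, and a level $\alpha_i\in(0,1)$. The player also has a random system as above, with worst-case probability $W^i$. The feasible strategy set is
$$S^i_{\alpha_i}=\{x^i\in X^i\mid W^i(x^i)\ge\alpha_i\}.$$
A Nash equilibrium is a profile $x^*$ in which each $x^{i*}$ maximizes $u_i(\cdot,x^{-i*})$ over $S^i_{\alpha_i}$. Taking the rows as blocks gives the constraints of [14, Section 3.2.4].

**Assumption 1** *Each $S^i_{\alpha_i}$ is nonempty. Each $u_i$ is continuous, and concave in $x^i$.*

## 3 Existence of Nash equilibrium under block independence

### 3.1 A multivariate Samuels inequality

For $u\ge0$, define
$$h(u)=\min\{1,2(1-u)_+\},\qquad\omega(u)=\min\{2u,1\}.$$
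The function $h$ is non-increasing and satisfies $1-u\le h(u)\le\mathbf 1_{\{u<1\}}$. For $u\in[0,1]$, put $d(u)=\min\{u,1-u\}$.

The first lemma bounds the cost of adding one term to a single row. It assumes no independence.

**Lemma 1** *Let $\pi$ be a finite measure on $[0,1]$ with $\int u\,d\pi\le L\le1/2$. Let $U_\ell$ be finitely many $[0,1]$-valued random variables such that*
$$\sum_\ell\mathbb E\phi(U_\ell)\le\int\phi\,d\pi$$
*for every Borel function $\phi\ge0$ with $\phi(0)=0$. Put*
$$U=\sum_\ell U_\ell,\qquad p=\int(2u-1)_+\,d\pi,\qquad D=\int d(u)\,d\pi,\qquad\kappa=\frac{2L-p}{1-p}.$$
*Then $\mathbb Eh(U)>0$, and for $v\in[0,1]$ the quantity $c(v)=1-\mathbb Eh(U+v)/\mathbb Eh(U)$ satisfies*
$$c(v)\le\frac v{1-L},\tag{2}$$
$$c(v)-v\le(2\kappa-1)\,d(v)+2D\,(2v-1)_+.\tag{3}$$
*Moreover,*
$$\kappa+p\le\frac L{1-L}+L.\tag{4}$$

*Proof* We have $\mathbb Eh(U)\ge1-L>0$. Also $0\le p\le L$, and hence $0\le2L-p\le\kappa\le2L$.

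The function $\omega$ is subadditive and equals $2u-(2u-1)_+$. Therefore
$$\mathbb E\omega(U)\le\int\omega\,d\pi\le2L-p.$$
The pointwise inequality $h(u)\ge1-2u+\omega(u)$ gives $\mathbb Eh(U)\ge1-2L+\mathbb E\omega(U)$. Since $1-2L\ge0$, these two bounds imply
$$\mathbb E\omega(U)\le\kappa\,\mathbb Eh(U).\tag{5}$$

Let $v\le1/2$. Then $h(u)-h(u+v)\le2v\,\omega(u)$ for all $u\ge0$. For $u\ge1/2$ this holds because $h$ is 2-Lipschitz. For $u\le1/2$ it reads $(2u+2v-1)_+\le4uv$, which follows from $(1-2u)(1-2v)\ge0$. By (5), $c(v)\le2\kappa v$, and this is (3). It also gives (2), because $2\kappa\le4L\le1/(1-L)$.

Let $v>1/2$ and $\Delta=1-v$. Then $h(u+v)=2(\Delta-u)_+$. As $\mathbb Eh(U)\le1$,
$$1-c(v)\ge2\,\mathbb E(\Delta-U)_+.\tag{6}$$
By Jensen's inequality, the right-hand side is at least $2(\Delta-L)_+\ge(\Delta-L)/(1-L)$. This proves (2). Next,
$$(\Delta-U)_+\ge\Delta-\sum_\ell\min\{U_\ell,\Delta\},\qquad\min\{u,\Delta\}\le\Delta\,\omega(u)+(1-2\Delta)\,d(u).$$
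In the second inequality, the right-hand side equals $u$ on $[0,1/2]$ and is at least $\Delta$ on $[1/2,1]$. So (6) gives
$$1-c(v)\ge2\Delta-2\Delta\kappa-2(1-2\Delta)D,$$
which is (3).

Finally, $\kappa+p=1+p-(1-2L)/(1-p)$. This is nondecreasing in $p\in[0,L]$, because $(1-p)^2\ge1-2L$ there. Its value at $p=L$ gives (4). □

The second lemma will show that the gains in the early part of the interpolation outweigh the losses in the later part.

**Lemma 2** *Let $P(y)=2y^2+3y-1$, and let $y_0=(\sqrt{17}-3)/4$ be its positive root. For $t\ge1$, define*
$$w_t(y)=\frac{P(y)\,(1-ty^2)_+}{(1+y)^2(1+y+ty^2)}.$$
*Then*
$$\int_0^{y_0}\frac{w_t(y)}{1+ty}\,dy+\int_{y_0}^1w_t(y)\,dy<0.$$

*Proof* Write $Q=1+y+y^2$ and $\theta=\arctan\bigl((2y+1)/\sqrt3\bigr)$. Partial fractions give
$$\int w_1\,dy=-2y-4\ln(1+y)+\tfrac72\ln Q+\sqrt3\,\theta,$$
$$\int\frac{w_1}{1+y}\,dy=\frac4{1+y}-4\ln(1+y)+\ln Q+4\sqrt3\,\theta.$$
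Evaluating at $0$, $y_0=0.28077\ldots$ and $1$, we find
$$M_-:=\int_0^{y_0}\frac{|w_1|}{1+y}\,dy>0.104,\qquad M_+:=\int_{y_0}^1w_1\,dy<0.092.$$

For general $t$, put $\tau=t-1$. On $[0,1)$ we have $w_t=\rho\,w_1$, where
$$\rho(y)=\Bigl(1-\frac{\tau y^2}{1-y^2}\Bigr)_+\Bigl(1+\frac{\tau y^2}{Q}\Bigr)^{-1}.$$
Both factors are non-increasing. If $\rho(y_0)=0$, the second integral in the lemma vanishes and the first is negative. So assume $\rho(y_0)>0$.

On $[0,y_0]$, the function $|w_1|/(1+y)$ is $y_0-y$ times a decreasing function. The probability density proportional to it therefore has mean at most $y_0/3<1/10$. By $1+ty\le(1+y)(1+\tau y)$ and Jensen's inequality,
$$\int_0^{y_0}\frac{|w_t|}{1+ty}\,dy\ge\frac{\rho(y_0)\,M_-}{1+\tau/10}.\tag{7}$$

For $y_0<y<1$, put $g=y^2-y_0^2$. Since $y^2/(1-y^2)-y_0^2/(1-y_0^2)\ge g$, we have $\rho(y)\le\rho(y_0)(1-\tau g)_+$. Maximizing over $\tau\ge0$ shows that
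$$(1+\tau/10)(1-\tau g)_+\le1+\frac{(0.1-g)_+^2}{0.4\,g}.$$
Furthermore,
$$w_1\,dy=\Bigl(2+\frac3{y+y_0}\Bigr)\frac{1-y}{2y(1+y)Q}\,g\,dg\le6g\,dg,$$
because the coefficient of $g\,dg$ is decreasing and is less than $5.5$ at $y_0$. Hence
$$\int_{y_0}^1w_t\,dy\le\frac{\rho(y_0)}{1+\tau/10}\Bigl(M_++15\int_0^{0.1}(0.1-g)^2dg\Bigr)=\frac{\rho(y_0)\,(M_++0.005)}{1+\tau/10}.$$
This is smaller than the right-hand side of (7). □

We can now prove the main result. Let $\mathbf e_1,\dots,\mathbf e_K$ be the unit vectors of $\mathbb R^K$.

**Theorem 1** *Let $0<\lambda\le1/4$. Let $Y_1,\dots,Y_n$ be independent random vectors in $\mathbb R^K_+$ such that*
$$\sum_j\mathbb EY_{jk}\le\lambda\ \text{ for all }k,\qquad a_j:=\sum_k\mathbb EY_{jk}\le(1-\sqrt\lambda)^2\ \text{ for all }j.$$
*Then*
$$\mathbb P\Bigl\{\sum_jY_{jk}<1\text{ for all }k\Bigr\}\ge\prod_{j=1}^n(1-a_j).\tag{8}$$
*Equality holds if and only if every $Y_j$ lies in $\{0,\mathbf e_1,\dots,\mathbf e_K\}$ almost surely.*

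*Proof* Replacing $Y_{jk}$ by $\min\{Y_{jk},1\}$ preserves the event and the hypotheses. It strictly increases the right-hand side of (8) unless it changes nothing. We may thus assume $Y_{jk}\le1$.

*Step 1: interpolation.* Put $a=(1-\sqrt\lambda)^2$ and $t=a/\lambda\ge1$. For $0\le y\le t^{-1/2}$, define
$$Q_t=1+y+ty^2,\qquad s=\frac{(1-a)\,y}{\lambda\,Q_t},\qquad L=\frac y{1+y}\le\frac12.$$
Then
$$\frac{ds}{dy}=\frac{1-a}{\lambda}\cdot\frac{1-ty^2}{Q_t^2}.\tag{9}$$
Since $1-a=\lambda+2\sqrt{a\lambda}$, the parameter $s$ increases from $0$ to $1$. We also have
$$q:=1-a-say=\frac{(1-a)(1+y)}{Q_t}>0,\qquad\frac{s\lambda}q=L.\tag{10}$$

Consider the finite measures
$$\nu_j^s=s\,\mathrm{Law}(Y_j)+(1-s)(1-a_j)\,\delta_0.$$
For $J\subset[n]=\{1,\dots,n\}$ and $R\subset[K]$, let
$$Z_s(J,R)=\int\prod_{k\in R}h(V_k)\prod_{\ell\in J}\nu_\ell^s(dv_\ell),\qquad V_k=\sum_{\ell\in J}v_{\ell k}.$$
Write $Z_s=Z_s([n],[K])$. Then $Z_0$ is the right-hand side of (8), and $Z_1$ is at most the left-hand side. It suffices to prove $Z_1\ge Z_0$.

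Fix $s\in(0,1]$. If $Z_s(J,R)>0$ and $j\notin J$, define
$$\varepsilon_j(J,R)=1-a_j-\frac1{Z_s(J,R)}\,\mathbb E\int\prod_{k\in R}h(V_k+Y_{jk})\prod_{\ell\in J}\nu^s_\ell(dv_\ell).$$
Since $h$ is non-increasing, $\varepsilon_j(J,R)\ge-a_j$. By the definition of $\nu_j^s$,
$$Z_s(J\cup\{j\},R)=Z_s(J,R)\bigl(1-a_j-s\,\varepsilon_j(J,R)\bigr).\tag{11}$$

For $k\in R$, let $\mathbb E_k$ be expectation under the probability measure obtained by normalizing the integral that defines $Z_s(J,R\setminus\{k\})$. Put
$$c_k(v)=1-\frac{\mathbb E_kh(V_k+v)}{\mathbb E_kh(V_k)}.$$
For $k\notin R$, put $c_k=0$. Telescoping gives
$$\prod_{k\in R}h(V_k)-\prod_{k\in R}h(V_k+Y_{jk})\le\sum_{k\in R}\bigl(h(V_k)-h(V_k+Y_{jk})\bigr)\prod_{k'\in R\setminus\{k\}}h(V_{k'}).$$
After integration, this becomes
$$\varepsilon_j(J,R)\le\sum_{k=1}^K\mathbb E\bigl[c_k(Y_{jk})-Y_{jk}\bigr].\tag{12}$$

Let $\ell\in J$, and let $\phi\ge0$ satisfy $\phi(0)=0$. Deleting $v_\ell$ from the arguments of $h$ can only increase the integrand. Hence
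$$\mathbb E_k\phi(v_{\ell k})\le s\,\mathbb E\phi(Y_{\ell k})\,\frac{Z_s(J\setminus\{\ell\},R\setminus\{k\})}{Z_s(J,R\setminus\{k\})}.\tag{13}$$

*Step 2: a bound for every subsystem.* We claim that
$$Z_s(J,R)>0\quad\text{and}\quad\varepsilon_j(J,R)\le a_jy\qquad\text{for all }J,\ R\text{ and }j\notin J.\tag{14}$$
We use induction on $|J|$, noting that $Z_s(\emptyset,R)=1$. Suppose that the claim holds for all proper subsets of $J$. By (11), $Z_s(J,R)>0$ for every $R$, and the ratio in (13) is at most $1/q$.

By (10) and (13), Lemma 1 applies to the variables $(v_{\ell k})_{\ell\in J}$ under $\mathbb E_k$, with $\pi=(s/q)\sum_\ell\mathrm{Law}(Y_{\ell k})$. It gives $c_k(v)\le v/(1-L)=(1+y)v$. Now (12) completes the induction.

*Step 3: summation over the blocks.* Put
$$\bar\varepsilon_j=\max_{J\not\ni j,\ R}\varepsilon_j(J,R)\in[-a_j,a_jy],\qquad z_j=1-a_j-s\bar\varepsilon_j\ge q,$$
$$\pi_k=s\sum_{j=1}^n\frac{\mathrm{Law}(Y_{jk})}{z_j}.$$
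Then $\int u\,d\pi_k\le L$, and the ratio in (13) is at most $1/z_\ell$. So Lemma 1 applies with the same measure $\pi_k$ in every subsystem containing row $k$. Let $p_k,D_k,\kappa_k$ be the associated numbers.

Inequality (3) also holds for $c_k=0$, because $d(v)\le v$. Thus (12) yields
$$\bar\varepsilon_j\le\sum_k\mathbb E\bigl[(2\kappa_k-1)\,d(Y_{jk})+2D_k(2Y_{jk}-1)_+\bigr].$$
Divide by $z_j$ and sum over $j$. With $\eta_j=\sum_k\mathbb E\,d(Y_{jk})$, we obtain
$$\sum_j\frac{\bar\varepsilon_j}{z_j}\le\frac1s\sum_kD_k(2\kappa_k+2p_k-1)\le\frac{P(y)}{1+y}\sum_j\frac{\eta_j}{z_j}.\tag{15}$$
The last step uses (4), the identity $2y+2L-1=P(y)/(1+y)$, and $\sum_kD_k=s\sum_j\eta_j/z_j$.

*Step 4: integration.* The function $s\mapsto Z_s$ is a polynomial that is positive on $[0,1]$. Write $\varepsilon_j=\varepsilon_j([n]\setminus\{j\},[K])$. The product rule and (11) give
$$-\frac d{ds}\ln Z_s=\sum_j\frac{\varepsilon_j}{1-a_j-s\varepsilon_j}\le\sum_j\frac{\bar\varepsilon_j}{z_j},\tag{16}$$
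since each fraction is increasing in $\varepsilon_j$.

From $-a_j\le\bar\varepsilon_j\le a_jy$ and $sa_j/(1-a_j)\le sa/(1-a)=ty/Q_t$, we get
$$\frac{1+y}{Q_t}\le\frac{z_j}{1-a_j}\le\frac{(1+y)(1+ty)}{Q_t}.$$
In (15), use the upper bound on $z_j$ when $y<y_0$ and the lower bound when $y\ge y_0$. Integrating (16) with the help of (9) gives
$$\ln\frac{Z_0}{Z_1}\le\frac{1-a}\lambda\Bigl(\sum_j\frac{\eta_j}{1-a_j}\Bigr)\Bigl(\int_0^{y_0}\frac{w_t}{1+ty}\,dy+\int_{y_0}^1w_t\,dy\Bigr).$$
By Lemma 2, the right-hand side is nonpositive. This proves (8).

Equality forces $\eta_j=0$ for all $j$, so that $Y_j\in\{0,1\}^K$. For such vectors the probability in (8) is $\prod_j\mathbb P\{Y_j=0\}$. Finally, $\mathbb P\{Y_j=0\}\ge1-a_j$, with equality exactly when $Y_j$ almost surely has at most one nonzero coordinate. □

### 3.2 Optimality of the load condition

**Theorem 2** *Let $a,\lambda\in(0,1)$ satisfy $\sqrt a+\sqrt\lambda>1$. For suitable $n$ and $K$, there are independent random vectors $Y_1,\dots,Y_n$ in $\mathbb R^K_+$ with $\sum_j\mathbb EY_{jk}\le\lambda$ and $\sum_k\mathbb EY_{jk}\le a$ such that*
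$$\mathbb P\Bigl\{\sum_jY_{jk}\le1\text{ for all }k\Bigr\}=0.$$

*Proof* Choose $\gamma>0$ and positive integers $p,r$ such that
$$(p+1)\gamma<a,\qquad(r+1)\gamma<\lambda,\qquad\sqrt{p\gamma}+\sqrt{r\gamma}>1.$$
Generate $g_0,q_0,g_1,q_1,\dots$ by
$$g_0=1,\qquad q_\ell=1-\frac{p\gamma}{g_\ell},\qquad g_{\ell+1}=1-\frac{r\gamma}{q_\ell},$$
and stop at the first nonpositive term. The sequence does stop. Indeed, as long as $g_\ell,q_\ell>0$,
$$g_\ell-g_{\ell+1}=(g_\ell-p\gamma)+\frac{pr\gamma^2}{g_\ell-p\gamma}+p\gamma+r\gamma-1\ge(\sqrt{p\gamma}+\sqrt{r\gamma})^2-1>0.$$

We build a finite tree whose vertices are rows and blocks. A row of level $0$ is a leaf. A block of level $\ell$ has $p$ children, which are rows of level $\ell$. A row of level $\ell+1$ has $r$ children, which are blocks of level $\ell$. The root is a block of level $\ell$ if the sequence stops at $q_\ell$, and a row of level $\ell$ if it stops at $g_\ell$.

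The blocks receive independent random vectors. For a non-root block of level $\ell$ with parent $k'$, the vector equals

- $g_\ell\mathbf e_k$ with probability $\gamma/g_\ell$, for each child $k$;
- $(\gamma/q_\ell)\mathbf e_{k'}$ with the remaining probability $q_\ell$.

A root block equals $g_\ell\mathbf e_k$ for a uniformly chosen child $k$. Every coordinate of every block has mean at most $\gamma$. So the load bounds hold strictly.

Suppose that, in some outcome, every coordinate of the sum is below one. By induction on $\ell$, each row of level $\ell$ receives exactly $1-g_\ell$ from its children. Its parent therefore cannot choose it, and must choose its own parent. At the root this is impossible: a root block has no other choice, and a root row receives $1-g_\ell\ge1$. Hence some coordinate is always at least one. Multiplying all the vectors by a constant slightly larger than one finishes the proof. □

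### 3.3 Exact reformulation of the joint chance constraint

For high confidence levels we use the following theorem of Ling [9, Theorem 1.1]. If $\zeta_1,\dots,\zeta_n\ge0$ are independent, with means $a_1\le\dots\le a_n$ and $\sum_ja_j<1$, then
$$\inf\mathbb P\Bigl\{\sum_j\zeta_j<1\Bigr\}=\min_{1\le\ell\le n}\ \prod_{j\ge\ell}\Bigl(1-\frac{a_j}{1-a_1-\dots-a_{\ell-1}}\Bigr).\tag{17}$$
The infimum is over all such families with these means.

**Lemma 3** *Let $\zeta_j\ge0$ be independent with means $a_j<1$, and suppose $\prod_j(1-a_j)\ge1/2$. Then $\mathbb P\{\sum_j\zeta_j<1\}\ge\prod_j(1-a_j)$.*

*Proof* Since $\sum_ja_j\le\ln2$, formula (17) applies after sorting the means. Fix $\ell$, and put $c=\sum_{j<\ell}a_j$ and $G=\prod_{j<\ell}(1-a_j)$. Then
$$\sum_{j\ge\ell}\frac{a_j}{1-a_j}\le\prod_{j\ge\ell}\frac1{1-a_j}-1\le2G-1.$$
Consequently,
$$\prod_{j\ge\ell}\frac{1-a_j/(1-c)}{1-a_j}=\prod_{j\ge\ell}\Bigl(1-\frac c{1-c}\cdot\frac{a_j}{1-a_j}\Bigr)\ge1-\frac{c\,(2G-1)}{1-c}\ge G.$$
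The last inequality is equivalent to $G(1+c)\le1$, which follows from $G\le e^{-c}$. So the minimum in (17) is attained at $\ell=1$. □

**Theorem 3** *For every block structure and every $x\in\mathbb R^m_+$, we have $W(x)\le\Pi(x)$. If $x$ is lightly loaded, or if $\Pi(x)\ge1/2$, then $W(x)=\Pi(x)$.*

*Proof* Fix $\sigma>1$ and put $\sigma_j=\max\{\sigma,a_j(x)\}$. Set $A_{kl}=\mu_{kl}$ when $x_l=0$. Independently in each block $B_j$, select at most one of the remaining entries, choosing $(k,l)$ with probability $\mu_{kl}x_l/(\sigma_jb_k)$. Give the selected entry the value $\sigma_jb_k/x_l$ and the unselected ones the value zero.

This law belongs to $\mathcal D$, and any selection violates a constraint. Hence $W(x)\le\prod_j(1-a_j(x)/\sigma_j)$. Letting $\sigma\downarrow1$ gives $W(x)\le\Pi(x)$.

Conversely, take any law in $\mathcal D$ and put
$$Y_{jk}=\sum_{l:(k,l)\in B_j}\frac{A_{kl}x_l}{b_k}.$$
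The vectors $Y_j$ are independent. If $x$ is lightly loaded, apply Theorem 1 with $\lambda=\max_kr_k(x)$; the case $\lambda=0$ is trivial. If $\Pi(x)\ge1/2$, apply Lemma 3 to $\zeta_j=\sum_kY_{jk}$, noting that $\sum_j\zeta_j<1$ implies $Ax\le b$. In both cases $\mathbb P\{Ax\le b\}\ge\Pi(x)$. □

### 3.4 Nash equilibrium

**Theorem 4** *Consider a game in which*

1. *Assumption 1 holds,*
2. *for each $i\in I$, either $\alpha_i\ge1/2$ or every point of $X^i$ is lightly loaded.*

*Let $a^i_j$ denote the block loads of player $i$. Then*
$$S^i_{\alpha_i}=\Bigl\{x^i\in X^i\ \Big|\ a^i_j(x^i)\le1\text{ for all }j,\ \ \prod_j\bigl(1-a^i_j(x^i)\bigr)\ge\alpha_i\Bigr\}.\tag{18}$$
*These sets are convex and compact, and the game has a Nash equilibrium.*

*Proof* Under condition 2, Theorem 3 shows that $W^i(x^i)\ge\alpha_i$ if and only if the corresponding product $\Pi$ is at least $\alpha_i$. This is (18). The loads are linear in $x^i$, and the geometric mean is continuous and concave on the nonnegative orthant. So the sets (18) are convex and compact. An equilibrium exists by the theorem for concave games [3, 15]. □

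The constraints in (18) are second-order cone representable [1]. The argument also covers one joint constraint shared by all players, with $x$ the whole strategy profile. If that constraint is feasible and satisfies condition 2, it defines a convex compact set of profiles. For payoffs as in Assumption 1, Rosen's theorem [15] then gives a generalized Nash equilibrium.

**Proposition 1** *For every $\alpha\in(0,1/2)$, there is a two-player zero-sum game satisfying Assumption 1, with both levels equal to $\alpha$, that has no Nash equilibrium.*

*Proof* Give player 1 the constraints $\xi_1x_1+\xi_2x_2\le1$ and $\xi_3x_3\le1$, where the $\xi_l$ are independent, nonnegative and of mean one. Suppose that $x_2>1/2$, $x_1+x_2<1$ and $x_3<1$. For the first row, the minimum in (17) is attained at $\ell=2$, because $(1-x_2)(2-x_1)\le1$. Together with Markov's inequality for the second row, this gives
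$$W(x)=\Bigl(1-\frac{x_2}{1-x_1}\Bigr)(1-x_3).$$
This expression is continuous under rescaling of $x$, so strict and weak inequalities in the constraints give the same infimum.

In this region, feasibility is equivalent to
$$x_2\le f(x_1,x_3):=(1-x_1)\Bigl(1-\frac\alpha{1-x_3}\Bigr).$$
For small positive $x_1,x_3$, the graph of $f$ lies in the region, since $\alpha<1/2$. The Hessian of $f$ has a zero diagonal entry and a nonzero off-diagonal entry, so it is indefinite. Let $X^1$ be a small box centred at such a point of the graph. Then $S^1_\alpha$ is nonempty and nonconvex. Choose $p\in\operatorname{conv}(S^1_\alpha)\setminus S^1_\alpha$.

Let $X^2\subset\mathbb R^3_{++}$ be a ball with centre $c$, and give player 2 a zero constraint matrix. Put
$$u_1=-u_2=(x^2-c)^T(x^1-p).$$
Every feasible $x^1$ differs from $p$, so a best response of player 2 makes $u_1<0$. Since $p\in\operatorname{conv}(S^1_\alpha)$, a best response of player 1 makes $u_1\ge0$. No profile satisfies both. □

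## 4 Cournot competition in an electricity market

We return to the two-firm market of [14, Section 4.1]. Firm $i$ sends the quantity $x^i_{kj}$ from generation node $k$ to distribution node $j$ and earns
$$u_i(x)=\sum_{k,j}x^i_{kj}\bigl(\beta_{kj}-c^i_{kj}-\delta_{kj}(x^1_{kj}+x^2_{kj})\bigr).$$
Its unit transmission losses are nonnegative, with means $\mu^i_{kj}$. Its total loss at generation node $k$ must not exceed $b^i_k$.

Suppose that losses on lines entering the same distribution node may be arbitrarily dependent, while different distribution nodes are independent. The rows of the constraint matrix can then be dependent, a case that [14] excludes. For $\alpha_i\ge1/2$, Theorem 3 shows that the joint chance constraint is exactly
$$\prod_j\Bigl(1-\sum_k\frac{\mu^i_{kj}x^i_{kj}}{b^i_k}\Bigr)_+\ge\alpha_i.\tag{19}$$

Peng et al. compute equilibria by alternating best responses. Their algorithm stops when the current strategy of firm 2 is a best response to the new strategy of firm 1. They left open whether it can cycle. The standard potential function for linear Cournot games [11] answers this question.

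**Proposition 2** *For any nonempty compact feasible sets, the best response algorithm for this market never cycles. Suppose also that the sets are convex, as under (19), and that all $\delta_{kj}>0$. Then the equilibrium is unique, and the distance to it after $N$ rounds is $O(4^{-N})$.*

*Proof* Define
$$\Psi(x)=\sum_{k,j}\Bigl[\sum_{i=1}^2(\beta_{kj}-c^i_{kj})x^i_{kj}-\delta_{kj}\bigl((x^1_{kj})^2+x^1_{kj}x^2_{kj}+(x^2_{kj})^2\bigr)\Bigr].$$
A move by firm $i$ changes $\Psi$ and $u_i$ by the same amount. Every round in which the algorithm does not stop therefore increases $\Psi$ strictly. This rules out cycles.

For the second statement, use the norm $\|v\|^2=\sum_{k,j}\delta_{kj}v_{kj}^2$ and put $v^i_{kj}=(\beta_{kj}-c^i_{kj})/(2\delta_{kj})$. The best response of firm $i$ is the projection of $v^i-x^{-i}/2$ onto its feasible set, so it is $\tfrac12$-Lipschitz. One round is thus a contraction with factor $1/4$. □

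## 5 Conclusion

We determined the worst-case probability of a joint linear chance constraint with nonnegative coefficients, known means and arbitrary independent blocks, in two regimes. Under the load condition (1), the answer comes from a multivariate Samuels inequality that is valid in every dimension and whose bound on the block loads is optimal. At confidence levels of at least $1/2$, the same formula follows from the scalar inequality. In both regimes the constraint is convex, and feasible concave games have a Nash equilibrium.

We do not know whether Theorem 1 remains true for $1/4<\lambda<1$. If it does, then by Theorem 2 the curve $\sqrt a+\sqrt\lambda=1$ is the exact boundary of validity of the product formula for all load bounds.
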